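# The Sharp Threshold for Locally Fair Partitioning on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Ko, Munagala and Taylor proposed the following model of redistricting. A sequence of $n$ red and blue points on a line is to be cut into districts, each having between $(1-\varepsilon)\sigma$ and $(1+\varepsilon)\sigma$ points. The number of districts is not prescribed. A point is *unhappy* if its color loses in its district. The partition is *$(\varepsilon,\beta)$-locally fair* if no interval of permitted size has unhappy points of one color that form a majority of it and number more than $\beta\sigma$. They located the threshold on $\beta$ above which such a partition always exists for $\varepsilon\le 1/5$, and left a gap for every larger $\varepsilon$.

We close this gap. For every fixed $\varepsilon\in[0,1)$, the threshold is $\max\{1-\varepsilon,\,(3+\varepsilon)/4\}$, up to an additive $O(\sigma/n+1/\sigma)$. When $\beta$ exceeds the threshold by this margin, we compute a locally fair partition in $O(n)$ time. For $\varepsilon>1/5$, we also show that an error term of order $\sigma/n$ cannot be avoided.

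## 1 Introduction

When representatives are elected by majority vote in districts, the placement of the boundaries decides which voters end up on the losing side. Some losses are unavoidable. The losing voters have a stronger grievance when many of them live close together and could have won a legal district of their own. Agarwal, Ko, Munagala and Taylor [1] call such a would-be district a *deviating group*, and call a plan *locally fair* if it has none.

Their model places the voters on a line and has two parameters. The tolerance $\varepsilon$ lets the size of a district differ from the ideal size $\sigma$ by up to $\varepsilon\sigma$. The quota $\beta\in[1/2,1]$ requires a deviating group to contain more than $\beta\sigma$ unhappy voters of one party. The basic question is: *for which pairs $(\varepsilon,\beta)$ does every electorate have a locally fair plan?*

A larger tolerance gives more freedom to the planner, but it also lets a deviating group collect voters from a longer stretch of the line. For $\varepsilon\le1/5$, the second effect plays no role, and [1] shows that the threshold is $\beta=1-\varepsilon$. Beyond that point, the known bounds separate quickly. At $\varepsilon=1/2$, they leave the whole range $1/2\le\beta<1$ undecided.

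### 1.1 Our Results

We work in the one-dimensional model of [1], where the number of districts may vary. Let

$$
\beta^*(\varepsilon)=\max\Big\{1-\varepsilon,\ \frac{3+\varepsilon}{4}\Big\},\qquad \delta=\frac{\sigma}{n}+\frac1\sigma .
$$

**The threshold.** Let $\varepsilon\in[0,1)$ and $\beta\in[1/2,1]$. If $\beta\ge\beta^*(\varepsilon)+3\delta$, then every input of length $n$ has an $(\varepsilon,\beta)$-locally fair partition, and one can be found in $O(n)$ time (Theorem 2). If $\beta\le\beta^*(\varepsilon)-8\delta/(1-\varepsilon)^2$, then some input of length $n$ has none (Theorem 7).

For comparison, [1, Theorem 4] proves non-existence for $1/2\le\beta<1-\varepsilon$. Up to an error term of the same order as ours, [1, Theorem 3] proves existence above

$$
\max\Big\{1-\varepsilon,\frac{1+3\varepsilon}{2}\Big\}\ \text{ for }\varepsilon\le\tfrac13,\qquad \max\Big\{\frac{3(1-\varepsilon)}{2},2\varepsilon\Big\}\ \text{ for }\tfrac13\le\varepsilon\le\tfrac12 .
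$$

We therefore raise the lower bound for every $\varepsilon>1/5$. We reduce the upper bound throughout $(1/5,1/2]$, except at $\varepsilon=3/7$, where it turns out to have been tight.

| $\varepsilon$ | lower bound of [1] | $\beta^*(\varepsilon)$ | upper bound of [1] |
|:-:|:-:|:-:|:-:|
| $1/4$ | $3/4$ | $13/16$ | $7/8$ |
| $1/3$ | $2/3$ | $5/6$ | $1$ |
| $3/7$ | $4/7$ | $6/7$ | $6/7$ |
| $1/2$ | none | $7/8$ | $1$ |

In particular, the threshold is not monotone in the tolerance. Its minimum is $4/5$, attained only at $\varepsilon=1/5$.

**The partitioning scheme.** The partition used in [1] ignores the colors. Ours (Section 3) divides the line into blocks of about $2\beta^*\sigma$ points and cuts every block in the same pattern. It then moves at most two cuts per block, according to the colors nearby.

**Adversarial inputs.** For $\varepsilon>1/5$, our hard input (Section 4) is a chain of intervals, each of which must meet a red district. This forces a cut near one of the two ends of each interval, and the cuts at facing ends of consecutive intervals are too close to coexist. A variant of the construction shows that an error term of order $\sigma/n$ is necessary in Theorem 2 when $\varepsilon>1/5$ (Corollary 9).

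### 1.2 Related Work

**Local fairness.** The closest work is [1], and the model is taken from there. We also reuse two of its ideas: bounding the unhappy points of an interval through the districts it meets, and the input of alternating runs, which gives the lower bound for $\varepsilon\le1/5$. That paper also decides whether a given input has a locally fair partition, in time $O(n\sigma^3)$ for $\varepsilon<1/3$ and $O(n\sigma^4)$ for $1/3\le\varepsilon\le1/2$. Its algorithm applies to every $\beta\in[1/2,1]$, whereas ours applies only above the threshold.

Ko, Taylor, Agarwal and Munagala [4] carried local fairness over to precinct graphs. They proved NP-completeness results and audited plans on election data. We know of no earlier improvement to the one-dimensional bounds of [1].

**Fairness notions.** Local fairness is modeled on the core of a cooperative game [5]. Proportionally fair clustering [3] applies the same principle to agents who care about their distance to a center.

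**Districting in one dimension.** Alexeev and Mixon [2] consider random voters on a circle, and a partisan planner who cuts the circle into equal arcs so as to win as many as possible. Our inputs are worst-case, and we protect both parties at once.

## 2 Preliminaries

An instance $(X,\sigma)$ consists of a red-blue coloring $X$ of $[n]=\{1,\dots,n\}$ and an integer $\sigma\in[n]$. For integers $0\le x<y\le n$, the *interval* $(x,y]$ is $\{x+1,\dots,y\}$. Throughout, $\varepsilon\in[0,1)$ and $\beta\in[1/2,1]$. We write $\beta^*$ for $\beta^*(\varepsilon)$.

**Balanced partitions.** Put

$$
a=\lceil(1-\varepsilon)\sigma\rceil,\qquad b=\lfloor(1+\varepsilon)\sigma\rfloor .
$$

Then $1\le a\le\sigma\le b$ and $a+b=2\sigma$. An interval is *allowable* if its size lies between $a$ and $b$. A partition $\Pi$ of $[n]$ into allowable intervals is *balanced*, and its parts are *districts*. If $(x,y]$ is a district, we call $x$ and $y$ *cuts* of $\Pi$.

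**Colors of intervals.** Let $f(x)$ be the number of red points minus the number of blue points among the first $x$ points. Thus $|f(x)-f(y)|\le|x-y|$. The interval $(x,y]$ is *red* if $f(y)>f(x)$, and *blue* otherwise. We write $\bar c$ for the color opposite to $c$.

Ties go to blue, as in [1]. Every argument in Section 3 is equally valid when ties go to red, so there we may exchange the two colors without loss of generality.

**Local fairness.** A point is *unhappy* if its color differs from the color of its district.

**Definition 1** ([1]). An allowable interval $D$ is a *$\beta$-deviating group* if it contains more than $\max\{|D|/2,\beta\sigma\}$ unhappy points of a single color. A balanced partition is *$(\varepsilon,\beta)$-locally fair* if it has no such group.

The *load* of $\Pi$ is the largest number of unhappy points of a single color in an interval of size at most $b$. A balanced partition of load at most $\beta\sigma$ is $(\varepsilon,\beta)$-locally fair.

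## 3 Existence of Locally Fair Partitions

This section proves the positive half of the threshold.

**Theorem 2.** *Let $\varepsilon\in[0,1)$ and $\beta\in[1/2,1]$, and let $(X,\sigma)$ be an instance with $n$ points. If $\beta\ge\beta^*(\varepsilon)+3\delta$, then an $(\varepsilon,\beta)$-locally fair partition exists and can be computed in $O(n)$ time.*

We derive it from an exact statement about the load. Define

$$
P=\max\{2a,\ b+\lceil a/2\rceil\}.
$$

**Theorem 3.** *Let $N$ be a positive integer with $P\le n/N\le2\sigma$. Every instance $(X,\sigma)$ with $n$ points has a balanced partition of load at most $M=\frac12\lceil n/N\rceil$, and one can be computed in $O(n)$ time.*

*Proof of Theorem 2.* We have $P\le2\sigma$ and $P/2\le\beta^*\sigma+1$. Since $\beta^*\ge4/5$ and $\beta\le1$, the hypothesis gives $\delta\le1/15$, so $n\ge15\sigma$. Take $N=\lfloor n/P\rfloor$. Then $N\ge n/(2\sigma)-1\ge n/(3\sigma)$, and

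$$
P\le \frac nN<P+\frac PN\le P+\frac{6\sigma^2}{n}.
$$

Hence $M\le\beta^*\sigma+3/2+3\sigma^2/n\le\beta\sigma$. In particular $n/N\le2M\le2\sigma$, so Theorem 3 applies and gives a balanced partition of load at most $\beta\sigma$. ∎

The rest of the section proves Theorem 3.

**Blocks.** Choose $0=p_0<p_1<\dots<p_N=n$ so that each *block* $(p_{i-1},p_i]$ has size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Let

$$
t=\Big\lfloor \frac{n}{Na}\Big\rfloor\ge2,\qquad h=2M-b .
$$

The size $L$ of any block satisfies

$$
\max\{P,\ ta\}\le L\le2M\le\min\{a+b,\ (t+1)a\}. \tag{1}
$$

In particular $b+a/2\le2M\le(t+1)a$, which gives

$$
b-ta\le a/2\le h. \tag{2}
$$

**Heavy intervals.** For a color $c$, call an interval *$c$-heavy* if it has size at most $b$ and contains more than $M$ points of color $c$. Our main task is to make every $c$-heavy interval meet a district of color $c$.

**Lemma 4.** *Let $H=(z,z']$ be red-heavy.*

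1. *$H$ cannot be covered by blue intervals of total size at most $2M$.*
2. *Every subinterval of $H$ of size at least $P-a$ has a strict red majority.*
3. *$f(z')-f(z)>h$.*

*Proof.* At most half of the points of a blue interval are red, which gives part 1. The number of blue points in $H$ is less than $b-M$, which gives part 3. For part 2, note that $b-M\le b-P/2\le(P-a)/2$. ∎

**The default partition.** For $1\le j\le t$, let $g_{i,j}=p_i-(t-j)a$. The positions

$$
p_{i-1}<g_{i,1}<\dots<g_{i,t}=p_i
$$

divide block $i$ into $t$ *default districts*. The first has size at least $a$, and the others have size exactly $a$. Let $c_i$ be the color of the first one, $(p_{i-1},g_{i,1}]$.

Call block $i$ *bad* if $i<N$ and, for some color $c$, both of the following hold:

- all $t$ default districts of block $i$ have color $c$, and $c_{i+1}=c$;
- there is a $\bar c$-heavy interval $(z,z']$ with $p_{i-1}\le z<g_{i,1}$.

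For each bad block, fix one such interval as its *witness*. By Lemma 4(1), the witness has $z'>p_i$.

**Algorithm.** We replace each cut $g_{i,1}$ by a cut $x_i$, and each cut $p_i$ by a cut $y_i$. If block $i$ is not bad, then $x_i=g_{i,1}$ and $y_i=p_i$.

For a bad block with witness $(z,z']$, we state the rule for $c$ blue. For $c$ red, exchange the colors and replace $f$ by $-f$. Step 1 is carried out for all bad blocks before Step 2.

1. Let $x_i$ minimize $f(x)$ over the integers $x$ with $\max\{z,\,p_{i-1}+a\}\le x\le g_{i,1}$.
2. If $(x_i,g_{i,2}]$ is red, set $y_i=p_i$ and say that the block has *type A*. Otherwise set $y_i=\min\{z',\,x_{i+1}-a\}$ and say that it has *type B*.

Step 1 ensures $f(x_i)\le f(g_{i,1})$, so $(p_{i-1},x_i]$ is still blue. Thus, for every block,

$$
p_{i-1}+a\le x_i\le g_{i,1},\qquad (p_{i-1},x_i]\text{ has color }c_i . \tag{3}
$$

It follows that $p_i\le y_i\le x_{i+1}-a$ for all $i<N$. Put $y_0=0$. The positions

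$$
y_{i-1},\ x_i,\ g_{i,2},\ \dots,\ g_{i,t-1},\ y_i
$$

therefore increase in steps of at least $a$. (For $t=2$, the list is $y_{i-1},x_i,y_i$.) They bound $t$ districts $\pi_{i,1},\dots,\pi_{i,t}$. Let $\Pi$ consist of these districts for $i=1,\dots,N$.

**Lemma 5.** *The partition $\Pi$ is balanced, and $\pi_{i,1}$ has color $c_i$ for every $i$. If block $i$ has type A, then $\pi_{i,2}$ has color $\bar c_i$. If it has type B, then $\pi_{i,1},\dots,\pi_{i,t-1}$ have color $c_i$ and $\pi_{i,t}$ has color $\bar c_i$.*

*Proof.* Consider first a block $i$ of type B with witness $(z,z']$, and assume that $c_i=c_{i+1}$ is blue. The interval $(x_i,g_{i,2}]$ is blue, as are the default districts following it in the block. By (3), so is $(p_i,x_{i+1}]$. Hence

$$
f(x_i)\ge f(g_{i,2})\ge\dots\ge f(g_{i,t})=f(p_i)\ge f(x_{i+1}). \tag{4}
$$

Suppose $z\le p_{i-1}+a$. Then $(p_{i-1}+a,p_i]$ lies in the witness and has size at least $P-a$. Lemma 4(2) and the choice of $x_i$ give $f(p_i)>f(p_{i-1}+a)\ge f(x_i)$, contradicting (4). So $z>p_{i-1}+a$, and $z$ was a candidate in Step 1. Together with Lemma 4(3), this yields

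$$
f(z')-h>f(z)\ge f(x_i). \tag{5}
$$

By (4) and (5), $f(z')-f(x_{i+1})>h$, so $|z'-x_{i+1}|>h$. On the other hand, (2) and (3) give

$$
z'-x_{i+1}\le(g_{i,1}+b)-(p_i+a)=b-ta\le h .
$$

We conclude that $x_{i+1}>z'+h$. The definition of $y_i$ and (2) now give

$$
0\le z'-y_i\le\max\{0,\,a-h\}\le h .
$$

Therefore $f(y_i)\ge f(z')-h>f(x_i)$, and $f(y_i)$ exceeds every value in (4).

The district $\pi_{i,t}$ ends at $y_i$. It begins at $x_i$ if $t=2$, and at $g_{i,t-1}$ otherwise. So it is red. It also lies inside the witness, so its size is at most $b$. The next district $\pi_{i+1,1}=(y_i,x_{i+1}]$ is blue, that is, it has color $c_{i+1}$.

If block $i$ does not follow a block of type B, then $\pi_{i,1}=(p_{i-1},x_i]$, which has color $c_i$ by (3). The remaining claims about colors follow from the definitions of the two types.

Finally, consider any district other than the last district of a type B block. It lies within one block and avoids either the first $a$ or the last $a$ points of that block. By (1), its size is at most $2M-a\le b$. ∎

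**Lemma 6.** *For each color $c$, every $c$-heavy interval meets a district of $\Pi$ of color $c$.*

*Proof.* Suppose that a red-heavy interval $H=(z,z']$ meets only blue districts. Let $\pi_{i,j}$ contain its first point. Since $b\le2M$, Lemma 4(1) shows that $H$ also meets the next district. So $\pi_{i,j}$ and its successor are both blue.

Suppose block $i$ has type B. By Lemma 5, the colors of $\pi_{i,1},\dots,\pi_{i,t},\pi_{i+1,1}$ are $c_i,\dots,c_i,\bar c_i,c_i$. Hence $c_i$ is blue and $j\le t-2$. As $H$ avoids the red district $\pi_{i,t}$, it is covered by blue districts inside block $i$. This contradicts Lemma 4(1).

Thus $y_i=p_i$, and $\pi_{i,1},\dots,\pi_{i,t}$ lie in block $i$. Lemma 4(1) forces $z'>p_i$. So $i<N$, and the districts $\pi_{i,j},\dots,\pi_{i,t},\pi_{i+1,1}$ are blue. In particular, $c_{i+1}$ is blue.

If block $i$ has type A, then $c_i=c_{i+1}$ is blue and $\pi_{i,2}$ is red, so $j\ge3$. If block $i$ is not bad, then $j\ge2$, because $j=1$ would make it bad with witness $H$. In both cases

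$$
\pi_{i,j}=(u,u+a],\qquad\text{where } u=g_{i,j-1}.
$$

Let $u'=g_{i+1,j-1}$. Then $u'-u$ is the size of block $i+1$, so $P\le u'-u\le2M$. We claim that $z'>u'$ and that $(u+a,u']$ is blue.

- If $j=2$, then $(u+a,u']$ is the union of $\pi_{i,3},\dots,\pi_{i,t}$ (none if $t=2$) and the default district $(p_i,g_{i+1,1}]$. All of these are blue, so $(u+a,u']$ is blue. Since $(u,u+a]$ is also blue, Lemma 4(1) gives $z'>u'$.
- If $j\ge3$, then $u'$ is a cut of $\Pi$. If we had $z'\le u'$, the districts meeting $H$ would lie in $(u,u']$, contrary to Lemma 4(1). So $z'>u'$. Then $(u+a,u']$ is a union of districts that meet $H$, and it is blue.

We have found a blue subinterval of $H$ of size at least $P-a$, contradicting Lemma 4(2). ∎

It remains to handle intervals that draw unhappy red points from both sides of a red district.

*Proof of Theorem 3.* The partition $\Pi$ is balanced by Lemma 5. Suppose that an interval $D$ with $|D|\le b$ has more than $M$ unhappy points of one color, say red. Shrink $D$ so that its first and last points are unhappy and red. Let $q$ be the number of districts meeting $D$. The first and last of them are blue, and by Lemma 6 one of them is red. Hence $q\ge3$.

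*Case 1: $q\ge t+1$.* Then $D$ contains at least $t-1$ whole districts, one of which is red. The red one has no unhappy red points, and each of the others has at least $a/2$ points that are not unhappy red. By (2), the number of unhappy red points in $D$ is at most

$$
b-a-\frac{(t-2)a}{2}=\frac{b+(b-ta)}{2}\le\frac{b+h}{2}=M,
$$

a contradiction.

*Case 2: $q\le t$.* Then $t\ge3$, so every $g_{i,2}$ is a cut of $\Pi$. These cuts split the districts into consecutive groups. Call $|\pi|-a\ge0$ the *excess* of a district $\pi$, and put $s=2M-ta$. By (1), $0\le s\le a$.

The group between $g_{i,2}$ and $g_{i+1,2}$ has $t$ districts of total size at most $2M$, so its total excess is at most $s$. The group before $g_{1,2}$ has total excess $p_1-ta\le s$, and the group after $g_{N,2}$ has total excess $0$.

Since $q\le t$, the districts meeting $D$ belong to at most two groups. At most $t-1$ of them are blue, so the blue ones have total size at most

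$$
(t-1)a+2s\le ta+s=2M .
$$

They contain at most $M$ red points, again a contradiction.

*Running time.* Tabulate $f$ in $O(n)$ time. A $c$-heavy interval starting at $z$ exists exactly when $(z,\min\{z+b,n\}]$ is $c$-heavy, which can be tested in constant time. So testing whether a block is bad, and carrying out Steps 1 and 2, takes time linear in the size of the block. ∎

## 4 Adversarial Instances

We now show that $\beta^*$ cannot be lowered.

**Theorem 7.** *Let $\varepsilon\in[0,1)$, $\beta\in[1/2,1]$ and $\sigma\in[n]$. If $\beta\le\beta^*(\varepsilon)-8\delta/(1-\varepsilon)^2$, then some instance $(X,\sigma)$ with $n$ points has no $(\varepsilon,\beta)$-locally fair partition.*

The construction starts from an evenly mixed sequence with a slight blue bias, in which every allowable interval is blue. We then add small dips and peaks to $f$. A red district has to begin in a dip or end in a peak, and this lets us control the cuts. Put $w=\lfloor a/2\rfloor$.

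**Lemma 8.** *Let $a\ge2$ and $m\ge1$. Let $W_j=(u_j,v_j]\subseteq[n]$, for $1\le j\le m$, be intervals with $v_j=u_j+b$ and $u_{j+1}=v_j+w$. Let $e_j,d_j\in[0,w]$ and $\eta$ be real numbers such that:*

- *$e_j+d_j=\eta$ for all $j$, and $d_j+e_{j+1}=w$ for all $j<m$;*
- *$e_1\in\{0,u_1\}$ and $d_m\in\{0,n-v_m\}$.*

*Then there is a coloring of $[n]$ such that, in every balanced partition, some $W_j$ contains more than $\frac{b+\eta}{2}-\frac ba-2$ unhappy red points.*

*Proof.* Define *dip $j$* and *peak $j$* to be the open real intervals

$$
(u_j-e_j,\ u_j+e_j)\qquad\text{and}\qquad(v_j-d_j,\ v_j+d_j).
$$

Some of these may be empty. They are pairwise disjoint, because $e_j+d_j\le2w\le b$ and $v_j+d_j=u_{j+1}-e_{j+1}$. Hence the function

$$
\varphi(x)=\sum_{j=1}^m\Big(\max\{0,\,d_j-|x-v_j|\}-\max\{0,\,e_j-|x-u_j|\}\Big)
$$

is $1$-Lipschitz. It is negative exactly on the dips and positive exactly on the peaks, and $\varphi(v_j)-\varphi(u_j)=\eta$. Let

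$$
\rho(x)=\Big(\frac12-\frac1a\Big)\big(x+\varphi(x)\big).
$$

Then $0\le\rho(i)-\rho(i-1)\le1$ for all $i$. Color the point $i$ red if $\lfloor\rho(i)\rfloor-\lfloor\rho(i-1)\rfloor=1$, and blue otherwise. The number of red points in any interval $(x,y]$ differs from $\rho(y)-\rho(x)$ by less than $1$. Since $\eta\le a$, each $W_j$ has more than

$$
\Big(\frac12-\frac1a\Big)(b+\eta)-1\ \ge\ \frac{b+\eta}{2}-\frac ba-2
$$

red points. It suffices to show that in every balanced partition some $W_j$ meets no red district.

If $y-x\ge a$ and $\varphi(y)\le\varphi(x)$, then $(x,y]$ has fewer than $(\frac12-\frac1a)(y-x)+1\le\frac{y-x}{2}$ red points, so it is blue. Thus every red district $(x,y]$ has $x$ in a dip or $y$ in a peak.

Suppose a red district $(x,y]$ meets $W_j$. As $y-x\le b$, we have

$$
u_j-b<x<v_j\qquad\text{and}\qquad u_j<y<v_j+b .
$$

The dips before dip $j$ end no later than $u_{j-1}+w=u_j-b$, and those after it begin no earlier than $v_j$. The peaks before peak $j$ end no later than $u_j$, and those after it begin no earlier than $v_{j+1}-w=v_j+b$. So there is a cut in dip $j$ or in peak $j$.

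Now assume that every $W_j$ meets a red district. Distinct cuts are at least $a\ge2w$ apart. Dip $1$ is empty or equals $(0,2e_1)$, so it has no cut. Hence peak $1$ has a cut.

Peak $j$ and dip $j+1$ are disjoint and lie together in an open interval of length $2w$. So a cut in peak $j$ rules out a cut in dip $j+1$, and therefore forces a cut in peak $j+1$. By induction, peak $m$ has a cut. But peak $m$ is empty or equals $(n-2d_m,n)$, and $n$ is a cut. This is a contradiction. ∎

*Proof of Theorem 7.* Since $\beta^*-\beta\le1/2$, the hypothesis gives

$$
\delta\le(1-\varepsilon)^2/16. \tag{6}
$$

In particular, $n\ge16\sigma$ and $a\ge16$.

*Case 1: $\varepsilon>1/5$.* Here $\beta^*=(3+\varepsilon)/4$. Let $m=\lfloor n/(b+w)\rfloor$. Since $b+w\le2\sigma$, we have $m\ge n/(3\sigma)$. Apply Lemma 8 with

$$
u_1=0,\qquad e_j=\frac{(j-1)w}{m},\qquad d_j=\frac{(m-j)w}{m},\qquad \eta=w-\frac wm .
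$$

We have

$$
\frac{b+w}{2}\ge\frac{b+2\sigma-1}{4}\ge\beta^*\sigma-\frac12,\qquad \frac{w}{2m}\le\frac{\sigma^2}{n},\qquad \frac ba+\frac52\le\frac{4}{1-\varepsilon}.
$$

So in every balanced partition, some interval $W_j$ of size $b$ has more than

$$
\Big(\beta^*-\frac{4\delta}{1-\varepsilon}\Big)\sigma
$$

unhappy red points. This quantity is at least $\beta\sigma$ by hypothesis. By (6), it is also at least $\big(\beta^*-\frac{1-\varepsilon}{4}\big)\sigma=\frac{1+\varepsilon}{2}\sigma\ge b/2$. Hence $W_j$ is a $\beta$-deviating group.

*Case 2: $\varepsilon\le1/5$.* Here $\beta^*=1-\varepsilon$, and we use the alternating runs of [1, Theorem 4]. We include a short counting argument that covers the given $n$. Let $T=\lfloor n/a\rfloor$ and $\ell=\lfloor n/(T+1)\rfloor$. Then

$$
a>\ell>a-\frac{a^2}{n}-1\ge(1-\varepsilon-\delta)\sigma\ge\beta\sigma\ge\frac a2 .
$$

Let $X$ begin with $T+1$ monochromatic runs of length $\ell$ in alternating colors, and color the remaining points arbitrarily.

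Suppose that in some balanced partition each of these runs meets a district of its own color. Choose one such district for each run. The chosen districts are weakly ordered from left to right, and consecutive ones differ in color, so they are all distinct. But a balanced partition has at most $T$ districts.

Hence some run consists entirely of unhappy points. Any interval of size $a$ containing that run is a $\beta$-deviating group. ∎

The two ends of the line are forced cuts. By exploiting them, the same construction matches Theorem 3 including its dependence on $n$.

**Corollary 9.** *Fix $\varepsilon\in(1/5,1)$ and an integer $N\ge1$, and let*

$$
\beta_N=\frac{3+\varepsilon}{4}+\frac{1-\varepsilon}{4N}.
$$

*Fix $\beta\in[1/2,1]$ with $\beta\ne\beta_N$. For all sufficiently large $\sigma$, every instance with $n=N(b+w)+w$ points has an $(\varepsilon,\beta)$-locally fair partition if and only if $\beta>\beta_N$.*

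*Proof.* As $\sigma\to\infty$, we have $n/(2N)=\beta_N\sigma+O(1)$. For large $\sigma$, we also have $P=b+\lceil a/2\rceil$ and $w\ge N$, so $P\le n/N\le2\sigma$. If $\beta>\beta_N$, Theorem 3 gives a locally fair partition.

If $\beta<\beta_N$, apply Lemma 8 with

$$
m=N,\qquad u_1=w,\qquad e_j=\frac{(N+1-j)w}{N},\qquad d_j=\frac{jw}{N}.
$$

Here $e_1=u_1$, $d_N=n-v_N$ and $b+\eta=n/N$. So in every balanced partition, some $W_j$ has at least $\beta_N\sigma-O(1)$ unhappy red points. Since $\beta_N>\max\{\beta,(1+\varepsilon)/2\}$, this interval is a $\beta$-deviating group for large $\sigma$. ∎

**Remark.** In Corollary 9, $N=\Theta(n/\sigma)$. So for each fixed $\varepsilon\in(1/5,1)$, the term $\sigma/n$ in Theorem 2 has the correct order.

## 5 Conclusion

On a line, with no constraint on the number of districts, the existence threshold for locally fair partitions is $\max\{1-\varepsilon,(3+\varepsilon)/4\}$ for every fixed $\varepsilon\in[0,1)$, up to an additive $O(\sigma/n+1/\sigma)$.

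Two questions remain. The first is the threshold when exactly $n/\sigma$ districts are required. Our lower bounds hold for all balanced partitions and so carry over, but our algorithm chooses its own number of districts. The second, raised in [1], is existence in the plane, where we know of no substitute for the linear order on which our blocks rely.
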